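# A short proof of the convergence theorem for the SOR-like iteration method for absolute value equations

Claude

*Autonomous unpublished manuscript*

*MSC:* 65F10, 65H10

*Keywords:* Absolute value equations; SOR-like method; Convergence analysis; Cauchy–Schwarz inequality

**Abstract.** Ke and Ma proved that each step of their SOR-like iteration method for $Ax-|x|=b$ strictly reduces a nonzero error in a weighted norm, provided that $A$ is nonsingular, the parameter $\omega$ lies in $(0,2)$, and a certain polynomial $\delta$ in $|1-\omega|$ and $\omega^2\|A^{-1}\|$ is positive. The earlier proofs construct a comparison matrix and locate the eigenvalues of its Gram matrix. We prove the theorem, under the same assumptions, from the parallelogram law and one application of the Cauchy–Schwarz inequality. The argument uses no auxiliary matrix and no eigenvalue, and it gives the contraction factor $\sqrt{1-\delta}$.

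## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ such that

$$Ax-|x|=b, \tag{1.1}$$

the absolute value being taken componentwise. It is closely related to the linear complementarity problem, and it is uniquely solvable when $A$ is nonsingular and $\|A^{-1}\|<1$; see Mangasarian and Meyer [6].

In [4], Ke and Ma introduced the unknown $y=|x|$ and applied successive overrelaxation, with parameter $\omega$, to the resulting block system. Their main result [4, Theorem 3.1] gives a condition on $\omega$ and $\nu=\|A^{-1}\|$ under which a weighted norm of the error decreases at each step. They arrange two error estimates as a vector inequality and multiply it by two nonnegative matrices to reach a $2\times2$ comparison matrix $T$. They then compute $T^\top T$, its trace and its determinant, and deduce that both of its eigenvalues are less than one.

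Chen, Yu and Han [2] gave a second proof; see also the journal version [1]. The proof in [2] takes the reduction to $T$ from [4], solves the characteristic equation of $T^\top T$, and estimates the larger root. Other work concerns different convergence conditions. Guo, Wu and Li [3] derived such conditions from the iteration matrix. Liu, Luo, Chen and Han [5] proved convergence for $\nu<1$ and $0<\omega<2/(1+\sqrt\nu)$ by a spectral radius argument. Their result does not give the decrease of the weighted norm, which can fail in that range (see Example 2).

In this paper, we prove the theorem of Ke and Ma directly. We keep their two initial error estimates, which we rederive, and replace all of the matrix analysis by one chain of scalar inequalities. The observation behind it is that the bounds for the two new errors differ only by a multiple of the old $y$-error. The parallelogram law therefore collects all the coupling between the two errors into a single square. When the Cauchy–Schwarz inequality is applied to that square, the condition of Ke and Ma is exactly what makes the constant less than one.

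Section 2 fixes the notation. Section 3 recalls the method and proves the theorem and its corollaries. Section 4 contains two examples, and Section 5 concludes the paper.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the induced norm of a matrix. For $x,y\in\mathbb R^n$, summing the inequalities $(|x_i|-|y_i|)^2\le(x_i-y_i)^2$ gives

$$\big\||x|-|y|\big\|\le\|x-y\|. \tag{2.1}$$

We also use two classical facts about real numbers. The first is the parallelogram law

$$2p^2+2q^2=(p+q)^2+(q-p)^2. \tag{2.2}$$

The second is the Cauchy–Schwarz inequality with weights $r,s>0$,

$$(au+cv)^2\le\Big(\frac{a^2}{r}+\frac{c^2}{s}\Big)(ru^2+sv^2), \tag{2.3}$$

which is an equality when $u=a/r$ and $v=c/s$.

## 3. Convergence of the SOR-like iteration method

Solving (1.1) amounts to finding a pair $(x,y)$ with

$$Ax-y=b,\qquad y=|x|. \tag{3.1}$$

Relaxing these two equations in turn gives the following method.

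**Method 3.1** (The SOR-like iteration method [4]). Suppose that $A$ is nonsingular. Choose $\omega>0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$, and for $k\ge0$ set

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{3.2}$$

The fixed points of (3.2) are precisely the solutions of (3.1). For a solution $(x^*,y^*)$, put $e_k^x=x^*-x^{(k)}$ and $e_k^y=y^*-y^{(k)}$. As in [4], the error is measured by

$$E_k:=|||(e_k^x,e_k^y)|||:=\sqrt{\|e_k^x\|^2+\omega^{-2}\|e_k^y\|^2}.$$

The following is [4, Theorem 3.1], with an explicit factor added. The strict inequality requires $E_k\neq0$, which is left implicit in [4]: if $E_k=0$, then $E_{k+1}=0$.

**Theorem 3.1.** *Suppose that $A\in\mathbb R^{n\times n}$ is nonsingular and $b\in\mathbb R^n$. Put $\nu=\|A^{-1}\|$, $\alpha=|1-\omega|$ and $\beta=\omega^2\nu$. If*

$$0<\omega<2\quad\text{and}\quad\delta:=\alpha^4-3\alpha^2-2\alpha\beta-2\beta^2+1>0, \tag{3.3}$$

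*then $E_{k+1}^2\le(1-\delta)E_k^2$ for all $k\ge0$. In particular, $E_{k+1}<E_k$ whenever $E_k\ne0$.*

**Proof.** Let $u=\|e_k^x\|$ and $v=\omega^{-1}\|e_k^y\|$, so that $E_k^2=u^2+v^2$, and let $p=\alpha u+\beta v$. By (3.2), the triangle inequality and (2.1),

$$\begin{aligned}
\|e_{k+1}^x\|&=\big\|(1-\omega)e_k^x+\omega A^{-1}e_k^y\big\|\le p,\\
\omega^{-1}\|e_{k+1}^y\|&=\big\|(1-\omega)\omega^{-1}e_k^y+|x^*|-|x^{(k+1)}|\big\|\le\alpha v+p.
\end{aligned} \tag{3.4}$$

Since $\alpha<1$, we have $2-\alpha^2>0$, and

$$\theta:=2\alpha^2+\frac{(\alpha+2\beta)^2}{2-\alpha^2}=\frac{5\alpha^2-2\alpha^4+4\alpha\beta+4\beta^2}{2-\alpha^2}=1-\frac{2\delta}{2-\alpha^2}. \tag{3.5}$$

As $\delta>0$, this gives $\theta\le1-\delta$. Now apply (2.2), and then (2.3) with the weights $2$ and $2-\alpha^2$:

$$\begin{aligned}
2E_{k+1}^2&\le2p^2+2(p+\alpha v)^2\\
&=\big(2\alpha u+(\alpha+2\beta)v\big)^2+\alpha^2v^2\\
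&\le\theta\big(2u^2+(2-\alpha^2)v^2\big)+\alpha^2v^2\\
&=2\theta u^2+2(1-\delta)v^2\le2(1-\delta)E_k^2.\qquad\square
\end{aligned} \tag{3.6}$$

The weights need not be guessed. They are the coefficients that remain when $\alpha^2v^2$ is subtracted from the target $2u^2+2v^2$.

The same computation yields the existence of the solution, so no solvability result has to be quoted.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the AVE (1.1) has exactly one solution $x^*$, and $x^{(k)}\to x^*$ for every initial pair.*

**Proof.** The estimates (3.4) and (3.6) also hold for the difference of any two sequences generated by (3.2). One only replaces $|x^*|$ in (3.4) by $|\tilde x^{(k+1)}|$, where $\tilde x^{(k+1)}$ belongs to the second sequence. Hence one step of (3.2) is a contraction of $(\mathbb R^{2n},|||\cdot|||)$. By Banach's fixed point theorem, it has a unique fixed point, to which the iterates converge. The fixed points are the solutions of (3.1). □

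We also recover the explicit parameter range of [4, Corollary 3.1], which is proved there by a separate matrix norm estimate.

**Corollary 3.2.** *Suppose that $A$ is nonsingular with $\nu=\|A^{-1}\|<1$, and let $\tau=2/(3+\sqrt5)$. The conclusions of Theorem 3.1 and Corollary 3.1 hold if*

$$1-\tau<\omega<\min\Big\{1+\tau,\sqrt{\tau/\nu}\Big\}.$$

**Proof.** Here $0<\omega<2$ and $\alpha,\beta<\tau<1$. Since $\tau^{-1}-\tau=\sqrt5$,

$$\delta=(1-\alpha^2)^2-(\alpha+\beta)^2-\beta^2>(1-\tau^2)^2-5\tau^2=0.$$

Thus (3.3) holds. □

## 4. Examples

The two examples below are worked out exactly, and neither is needed in Section 3. The first applies the theorem. The second shows that (3.3) cannot be weakened as a condition on $\omega$ and $\nu$ alone.

**Example 1.** Take $A=\operatorname{tridiag}(-1,4,-1)$ and $\omega=1$, as in [4, Example 1]. Since $\|A-4I\|\le2$, we have $\|Ax\|\ge2\|x\|$ for all $x$, and so $\nu\le1/2$. Then $\delta=1-2\nu^2\ge1/2$, and Theorem 3.1 gives $E_k\le2^{-k/2}E_0$ for every $n$ and $b$.

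**Example 2.** Let $\nu,\omega>0$ violate (3.3). Take $n=1$, $A=1/\nu$, $b=0$ and $(x^*,y^*)=(0,0)$. We exhibit an initial pair with $E_1\ge E_0>0$.

Write $1-\omega=\sigma\alpha$ with $\sigma=\pm1$. For $u,v\ge0$, start from $x^{(0)}=u$ and $y^{(0)}=\sigma\omega v$. With $p=\alpha u+\beta v$, one step gives

$$x^{(1)}=\sigma p,\qquad y^{(1)}=\omega(p+\alpha v),$$

so both estimates in (3.4) are equalities.

If $\omega\ge2$, choose $u=1$ and $v=0$. Then $E_1^2=2\alpha^2>1=E_0^2$.

If $0<\omega<2$, then $\delta\le0$, and $\theta\ge1$ by (3.5). Choose $u=\alpha$ and $v=(\alpha+2\beta)/(2-\alpha^2)>0$. The Cauchy–Schwarz step in (3.6) is then an equality, so

$$E_1^2=\theta u^2+(1-\delta)v^2\ge E_0^2>0.$$

For instance, $\omega=1$ and $\nu=4/5$ give $\delta=-7/25$. The weighted error can then increase, although the iteration converges by [5].

## 5. Concluding remarks

We have derived the theorem of Ke and Ma, under its original assumptions (3.3), from their two error estimates by means of the parallelogram law and the Cauchy–Schwarz inequality. The equality case of the latter shows that (3.3) is the exact condition on $\omega$ and $\|A^{-1}\|$ that guarantees the strict decrease of every nonzero weighted error.

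The contribution is the shorter proof. The factor $\sqrt{1-\delta}$ can be read off from the hypothesis, but it does not improve on the factor $\|T\|$ of [2,4]. For convergence without monotonicity, the wider parameter range of [5] is available.

## References

[1] C.-R. Chen, B. Huang, D.-M. Yu, D.-R. Han, Optimal parameter of the SOR-like iteration method for solving absolute value equations, Numer. Algorithms 96 (2024) 799–826.

[2] C.-R. Chen, D.-M. Yu, D.-R. Han, Optimal parameter for the SOR-like iteration method for solving the system of absolute value equations, arXiv:2001.05781, version of March 2021.

[3] P. Guo, S.-L. Wu, C.-X. Li, On the SOR-like iteration method for solving absolute value equations, Appl. Math. Lett. 97 (2019) 107–113.

[4] Y.-F. Ke, C.-F. Ma, SOR-like iteration method for solving absolute value equations, Appl. Math. Comput. 311 (2017) 195–202.

[5] J. Liu, T. Luo, C.-R. Chen, D.-R. Han, SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters, arXiv:2412.12608, 2024.

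[6] O.L. Mangasarian, R.R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006) 359–367.
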